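# Sharp qualification-free multiplier rules near strict minimizers of higher order in semi-infinite multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strict local minimizers of order $m\ge 1$ of a multi-objective problem in $\mathbb R^n$ with locally Lipschitz data and arbitrarily many inequality constraints. Yu proved a strong Karush-Kuhn-Tucker (KKT) rule for strict minimizers under a Guignard or Abadie qualification and a closedness condition. Without these hypotheses, we show that the strong KKT inclusion holds exactly at a possibly infeasible point within any small distance $r$ of the minimizer. It involves at most $n$ constraints, and all objective weights obey an optimal lower bound of order $r^{m-1}$. We also prove a qualification-free multiplier rule in which the Lagrangian has growth of order $m$. This rule is necessary and sufficient for strict local minimality of order $m$, without convexity. For convex objectives and quasiconvex constraints, $n+1$ perturbed KKT systems at each dyadic scale already characterize these minimizers.

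**MSC:** Primary 90C34; 90C29; secondary 90C46; 49J52

**Keywords:** optimality conditions; multi-objective optimization; semi-infinite optimization; strict minimizer of higher order; strong KKT conditions

## 1 Introduction

A *semi-infinite multi-objective optimization* problem (SIMOP) has finitely many objectives and possibly infinitely many constraints. A KKT rule for it is called *strong* if every objective has a positive weight. Following Maeda [1], such rules are usually derived from qualifications that involve the objectives as well as the constraints. For non-smooth SIMOPs they have been obtained in [2–4], and isolated and properly efficient solutions are treated in [5]. For smooth problems with finitely many constraints, the weakest qualifications are identified in [6, 7]. Qualifications can be avoided by placing the multipliers at points close to the solution. This is done in [8, 9], and with positive weights in [10, 11]. These sequential results cover general (weakly) efficient solutions. However, they concern finitely many constraints, leave a residual in the KKT inclusion, and give no rate for the weights.

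A finer solution concept, the strict minimizer of order $m$, was brought to vector optimization by Jiménez [12]. Yu [13, Theorem 3.1] proved a strong KKT rule for such minimizers of a non-smooth SIMOP. That theorem needs an Abadie qualification, or a Guignard qualification with strictly differentiable objectives, together with the closedness of one cone per objective. Its conclusion does not depend on $m$, and the converses in [13] rely on strong convexity.

In scalar optimization, multiplier conditions that detect higher-order behavior go back to Levitin, Milyutin and Osmolovskii [14] and Ioffe [15], who use a supremum of Lagrangians over approximately stationary multipliers. Their conditions concern the maximum of the objective increment and the constraint violation. Growth of this maximum is in general stronger than growth on the feasible set, and a qualification is needed to identify the two (see [16] for order two).

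The present paper removes the qualification, differentiability and closedness hypotheses of [13] and obtains conclusions that depend on $m$. The data are locally Lipschitz, with no uniformity in the constraint index.

- Theorem 3.1 gives the strong KKT inclusion, without residual, at a point within distance $r$ of the minimizer. It uses limiting rather than Clarke subdifferentials, and $n$ rather than $n+1$ constraints. Its lower bound on the weights is optimal in both exponent and constant.
- Theorem 3.2, the main result, gives a Lagrangian growth condition of the type studied in [14, 15], with no qualification and with positive weights of optimal order. This condition characterizes strict local minimality of order $m$, with an arbitrarily small loss in the growth constant.

In both theorems the subgradients are taken near the minimizer, at a point that may be infeasible. Example 3.1 shows that this cannot be avoided in the absence of qualifications.

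Section 2 fixes the notation and recalls the result of [13]. Section 3 contains the necessary conditions and the examples showing their sharpness. Section 4 gives two converses.

## 2 Notations and preliminaries

We use the Euclidean norm on $\mathbb R^n$, write $s_+=\max\{s,0\}$, and put $0^0=1$. The order $m\geq1$ is a real number.

**Definition 2.1** (see [17]) Let $h:\mathbb R^N\to\mathbb R$ be locally Lipschitz. A vector $\xi$ is a *regular subgradient* of $h$ at $z$ if
$$h(z')\ge h(z)+\langle \xi,z'-z\rangle+o(\|z'-z\|).$$
The *limiting subdifferential* $\partial h(z)$ consists of all limits of regular subgradients at points $z_k\to z$. Clarke's generalized gradient is $\partial_C h(z)=\operatorname{co}\partial h(z)$.

For convex $h$, both sets equal the subdifferential of convex analysis.

**Lemma 2.1** (see [17, Corollary 10.9, Theorems 8.15 and 10.49])

(a) *If $h_1,\dots,h_k$ are locally Lipschitz and $\lambda_j\ge0$, then $\partial(\sum_j\lambda_jh_j)(z)\subset\sum_j\lambda_j\partial h_j(z)$.*

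(b) *Let $H:\mathbb R^N\to\mathbb R^k$ be locally Lipschitz, $\Psi:\mathbb R^k\to\mathbb R$ convex, and $Z\subset\mathbb R^N$ closed and convex with normal cone $N_Z$. If $z$ minimizes $\Psi\circ H$ over $Z$, then $0\in\partial\langle\lambda,H\rangle(z)+N_Z(z)$ for some $\lambda\in\partial\Psi(H(z))$.*

Our problem is
$$
\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le0,\ t\in T,
$$
where $T$ is any set and all $f_i,g_t:\mathbb R^n\to\mathbb R$ are locally Lipschitz. A closed convex set constraint can be included as a family of affine inequalities. The feasible set $\Omega$ is closed.

Fix $\bar x\in\Omega$, and let $B_r$ and $S_r$ be the closed ball and the sphere with center $\bar x$ and radius $r$. Put
$$
\hat T(\bar x)=\{t:g_t(\bar x)=0\},\qquad T_r=\{t: g_t(x)>0\text{ for some }x\in B_r\},
$$
$$
\varphi(x)=\max_{1\le i\le p}\big(f_i(x)-f_i(\bar x)\big).
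$$
If $T$ is finite, then $T_r\subset\hat T(\bar x)$ for small $r$.

**Definition 2.2** (see [12, 13]) The point $\bar x$ is a *strict local minimizer of order $m$* if there are $R,c_1,\dots,c_p>0$ such that no $x\in\Omega\cap B_R$ satisfies
$$f_i(x)<f_i(\bar x)+c_i\|x-\bar x\|^m\quad\text{for all } i.$$
It is a *semi-strict local minimizer of order $m$* if, for some such constants, no $x\in\Omega\cap B_R$ satisfies all the corresponding non-strict inequalities with at least one of them strict.

The minimizers in [13] are the global versions, with $\Omega$ in place of $\Omega\cap B_R$. Our necessary conditions therefore apply to them.

**Proposition 2.1** *Each of the two properties in Definition 2.2 is equivalent to the existence of $c,R>0$ such that*
$$
\varphi(x)\ge c\|x-\bar x\|^m\quad\text{for all }x\in\Omega\cap B_R. \tag{2.1}
$$

*Proof* A semi-strict minimizer is strict, and a strict minimizer satisfies (2.1) with $c=\min_i c_i$. Conversely, (2.1) gives semi-strictness with $c_i=c/2$. $\square$

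For comparison we recall [13, Theorem 3.1]. Let $m$ be an integer and $\bar x$ a global semi-strict minimizer with constants $c_k$. Let $Q^i$ be the set of $x\in\Omega$ with $f_k(x)\le f_k(\bar x)+c_k\|x-\bar x\|^m$ for all $k\ne i$. Let $C(\bar x)$ be the polar cone of the union of all $\partial_Cf_k(\bar x)$ and all $\partial_Cg_t(\bar x)$, $t\in\hat T(\bar x)$. The theorem has two hypotheses:

- $C(\bar x)$ lies in the tangent cone to each $Q^i$ at $\bar x$. For strictly differentiable objectives, the closed convex hulls of these cones suffice.
- For each $i$, the convex cone generated by $\partial_Cf_k(\bar x)$, $k\neq i$, and $\partial_Cg_t(\bar x)$, $t\in\hat T(\bar x)$, is closed.

Its conclusion is
$$
0\in\sum_{i=1}^p u_i^*\partial_Cf_i(\bar x)+\sum_{t\in\hat T(\bar x)}v_t^*\partial_Cg_t(\bar x), \tag{2.2}
$$
where $u_i^*>0$, $\sum_i u_i^*=1$, $v_t^*\ge0$, and at most $n+1$ of the $v_t^*$ are nonzero.

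**Definition 2.3** For $0\le\theta\le1/p$, let
$$U_\theta=\Big\{u\in\mathbb R^p:u_i\ge\theta\text{ for all }i,\ \sum_iu_i=1\Big\}.$$
A *multiplier* is a pair $(u,v)$, where $u\in U_0$ and $v=(v_t)_{t\in T}$ is nonnegative with finite support $\operatorname{supp}v$. For a multiplier we put
$$
L(x,u,v)=\sum_iu_i\big(f_i(x)-f_i(\bar x)\big)+\sum_tv_tg_t(x),
$$
$$
D(y,u,v)=\sum_iu_i\partial f_i(y)+\sum_tv_t\partial g_t(y).
$$

Every multiplier satisfies
$$
L(x,u,v)\le\varphi(x)\quad\text{for }x\in\Omega. \tag{2.3}
$$

To obtain positive weights we use an augmented Tchebycheff scalarization, as in [18]:
$$
\sigma_\theta(w)=\max_{u\in U_\theta}\langle u,w\rangle=(1-p\theta)\max_iw_i+\theta\sum_iw_i,\qquad \varphi_\theta(x)=\sigma_\theta\big(f(x)-f(\bar x)\big).
$$
The function $\sigma_\theta$ is sublinear. Since $\sum_iw_i\ge\max_iw_i+(p-1)\min_iw_i$, we have
$$
\varphi(x)\ge\varphi_\theta(x)\ge(1-\omega)\varphi(x)+\omega\min_i\big(f_i(x)-f_i(\bar x)\big),\qquad \omega=(p-1)\theta<1. \tag{2.4}
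$$

In all proofs below we translate so that $\bar x=0$ and $f(\bar x)=0$.

## 3 Necessary conditions

We start with two lemmas that reduce the index set $T$ to a small finite set. For a finite $F\subset T$ and $\rho>0$, put
$$
\pi_{F,\rho}(y)=\rho\sum_{t\in F}\big(g_t(y)_+\big)^2 .
$$
Deriving multipliers from such a penalty is classical [19], and it is also the method of [8, 9].

**Lemma 3.1** *Let $E\subset B_r$ be compact, and let $h$ be continuous on $E$ and positive on $E\cap\Omega$. Then there are a finite $F\subset T_r$ and $\rho>0$ such that $h+\pi_{F,\rho}>0$ on $E$. This inequality persists when $F$ and $\rho$ are enlarged.*

*Proof* The set $E'=\{y\in E:h(y)\le0\}$ is compact and disjoint from $\Omega$. If it is empty, any $F$ and $\rho$ will do. Otherwise, finitely many of the open sets $\{g_t>0\}$, say those with $t\in F\subset T_r$, cover $E'$. Then $\pi_{F,1}$ has a positive minimum on $E'$, and a large $\rho$ works. The last assertion is clear. $\square$

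**Lemma 3.2** *Let $F$ be finite, and let $\zeta_t\in\mathbb R^n$, $b_t\in\mathbb R$ and $v_t\ge0$ for $t\in F$. There are $v'_t\ge0$, $t\in F$, at most $n+1$ of them nonzero, such that*
$$
\sum_tv_t'\zeta_t=\sum_tv_t\zeta_t,\qquad \sum_tv'_tb_t\le\sum_tv_tb_t .
$$
*If all $b_t\ge0$, then $n+1$ can be replaced by $n$.*

*Proof* The first assertion is Carathéodory's theorem for the cone generated by the vectors $(\zeta_t,b_t)\in\mathbb R^{n+1}$.

Suppose that all $b_t\ge0$, and take an admissible $v'$ with the fewest nonzero entries. If there are more than $n$, some $d\ne0$ supported in $\operatorname{supp}v'$ satisfies $\sum_td_t\zeta_t=0$. We can choose the sign of $d$ so that $\sum_td_tb_t\ge0$ and $d$ has a positive entry. Indeed, a positive sum forces a positive entry, and a zero sum permits either sign. With $s=\min\{v'_t/d_t:d_t>0\}$, the vector $v'-sd$ is admissible and has smaller support, a contradiction. $\square$

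Both theorems below use the convex function
$$
\Psi(w,w',w'')=\sigma_\theta(w)+\rho\sum_{t\in F}\big((w'_t)_+\big)^2+w'',\qquad (w,w',w'')\in\mathbb R^p\times\mathbb R^F\times\mathbb R. \tag{3.1}
$$
Its subgradients are the triples $(u,v,1)$ with $u\in U_\theta$, $\langle u,w\rangle=\sigma_\theta(w)$ and $v_t=2\rho(w_t')_+$.

**Theorem 3.1** *Suppose that (2.1) holds, and let $K$ be a common Lipschitz constant of the $f_i$ on $B_R$. Let $r\in(0,R]$, $\theta\in[0,1/p]$ and $a\in\mathbb R^n$ satisfy*
$$
\|a\|+(p-1)\theta\,\big(K+cr^{m-1}\big)<cr^{m-1}. \tag{3.2}
$$
*Then for every $\eta>0$ there are a point $y$ with $\|y-\bar x\|<r$ and $\operatorname{dist}(y,\Omega)<\eta$, and a multiplier $(u,v)$ with $u\in U_\theta$ and $|\operatorname{supp}v|\le n$, such that*
$$
a\in\sum_{i=1}^pu_i\partial f_i(y)+\sum_{t}v_t\partial g_t(y), \tag{3.3}
$$
$$
g_t(y)>0\ \ (t\in\operatorname{supp}v),\qquad \sum_tv_tg_t(y)<\eta,\qquad \sum_iu_i\big(f_i(y)-f_i(\bar x)\big)>-cr^m. \tag{3.4}
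$$

*Proof* Put $\omega=(p-1)\theta$ and $h=\varphi_\theta-\langle a,\cdot\rangle$. By (2.1) and (2.4),
$$
\varphi_\theta(y)\ge(1-\omega)c\|y\|^m-\omega K\|y\|\quad\text{for } y\in\Omega\cap B_r .
$$
Together with (3.2), this gives $h>0$ on $\Omega\cap S_r$ and $\varphi_\theta\ge-\omega Kr>-cr^m$ on $\Omega\cap B_r$. Hence the compact set
$$
E=S_r\cup\{y\in B_r:\operatorname{dist}(y,\Omega)\ge\eta\}\cup\{y\in B_r:\varphi_\theta(y)\le-cr^m\}
$$
meets $\Omega$ only in $\Omega\cap S_r$, where $h>0$.

Let $\mu=\min_{\Omega\cap B_r}h\le h(0)=0$. Two applications of Lemma 3.1 give a common penalty $\pi=\pi_{F,\rho}$ with
$$
h+\pi>0\ \text{ on }E,\qquad 2(h-\mu)+\tfrac\eta2+\pi>0\ \text{ on }B_r .
$$
Let $y$ minimize $h+\pi$ over $B_r$. Since $\pi$ vanishes on $\Omega$, we have $h(y)+\pi(y)\le\mu\le0$. The first inequality now shows that $y\notin E$, and the second that $2\pi(y)<\eta$.

In particular, $y$ is interior to $B_r$. Apply Lemma 2.1 with $\Psi$ from (3.1) and $H=(f,(g_t)_{t\in F},-\langle a,\cdot\rangle)$. We obtain (3.3) with $u\in U_\theta$,
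$$
\langle u,f(y)\rangle=\varphi_\theta(y)>-cr^m,\qquad v_t=2\rho\, g_t(y)_+\ \ (t\in F).
$$
Thus $\sum_tv_tg_t(y)=2\pi(y)<\eta$, and (3.4) holds.

Finally, fix subgradients $\zeta_t\in\partial g_t(y)$ that realize (3.3), and apply Lemma 3.2 on $\operatorname{supp}v$ with $b_t=g_t(y)>0$. This leaves at most $n$ constraints and preserves (3.3) and (3.4). $\square$

**Remark 3.1** For $a=0$ and $\theta>0$, (3.3) is the strong KKT inclusion at $y$. If $p\ge2$, it holds with all weights at least $\theta$ whenever $0<\theta\le1/p$ and
$$
\theta<\frac{cr^{m-1}}{(p-1)(K+cr^{m-1})}.
$$

We next choose the multipliers so that their Lagrangian reproduces the growth (2.1). The size of the weights depends on an exponent $q\in[1,m]$ such that, for some $M\ge0$,
$$
f_i(y)-f_i(\bar x)\ge-M\big(\|y-\bar x\|^q+\varphi(y)\big)\quad\text{for all }y\in\Omega\cap B_R\text{ and all }i. \tag{3.5}
$$
Under (2.1), **condition (3.5) always holds with $q=1$** and $M=K$.

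**Theorem 3.2** *Suppose that (2.1) holds, and let $0<c_0<c_1<c$. Let $q=1$, or more generally let $q\in[1,m]$ satisfy (3.5). Then there are $\kappa,C>0$ with the following property.*

*For each $r\in(0,R]$ there is $\delta>0$ such that every $x\in\mathbb R^n$ with $0<\|x-\bar x\|\le\delta$, feasible or not, admits a point $y$ with $\|y-\bar x\|<r$ and a multiplier $(u,v)$ satisfying*
$$
u_i\ge\kappa\|x-\bar x\|^{m-q}\ \ (1\le i\le p),\qquad \operatorname{supp}v\subset T_r,\qquad|\operatorname{supp}v|\le n+1, \tag{3.6}
$$
$$
mc_1\|x-\bar x\|^{m-2}(x-\bar x)\in\sum_{i=1}^pu_i\partial f_i(y)+\sum_tv_t\partial g_t(y), \tag{3.7}
$$
$$
L(x,u,v)\ge c_0\|x-\bar x\|^m. \tag{3.8}
$$
*If $x\in\Omega$, one can require in addition that $|\operatorname{supp}v|\le n$ and $\|y-\bar x\|^m\le C\varphi(x)$.*

The inclusion (3.7) concerns $y$, whereas (3.8) concerns the prescribed point $x$. Since $v$ may be unbounded, Lipschitz estimates cannot carry the value of the Lagrangian from $y$ to $x$. We therefore shift every function by a fraction $\tau$ of its value at $x$, and minimize in $y$ and $\tau$ jointly. Minimization over an auxiliary parameter is a device familiar from non-smooth mean value inequalities [20].

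*Proof* Put $\varepsilon=\min\{(c-c_1)/3,(c_1-c_0)/2\}$ and $C=1/\varepsilon$. Choose $\kappa>0$ with
$$
p\kappa R^{m-q}(1+M)c\le\varepsilon,\qquad p\kappa M\le\varepsilon .
$$
The function $\theta(s)=\kappa s^{m-q}$ is continuous on $[0,R]$ and has values in $[0,1/p]$, because $\varepsilon<c$.

*Step 1: an estimate on the feasible set.* Let $y\in\Omega\cap B_R$, $s\in[0,R]$ and $\omega=(p-1)\theta(s)$. By (2.4), (3.5) and (2.1),
$$
\begin{aligned}
\varphi_{\theta(s)}(y)&\ge\big(1-\omega(1+M)\big)\varphi(y)-\omega M\|y\|^q\\
&\ge(c-\varepsilon)\|y\|^m-\varepsilon s^{m-q}\|y\|^q\\
&\ge(c-2\varepsilon)\|y\|^m-\varepsilon s^m .
\end{aligned}
$$
Young's inequality gives $ms^{m-1}\|y\|\le\|y\|^m+(m-1)s^m$. Since $c-2\varepsilon-c_1\ge\varepsilon$, we get
$$
\varphi_{\theta(s)}(y)-mc_1s^{m-1}\|y\|\ge\varepsilon\|y\|^m-\big((m-1)c_1+\varepsilon\big)s^m. \tag{3.9}
$$

*Step 2: the choice of $\delta$.* Fix $r\in(0,R]$. For $s=0$, the left side of (3.9) is positive on $\Omega\cap S_r$. By Lemma 3.1, it becomes positive on all of $S_r$ after adding some $\pi_{F_0,\rho_0}$ with $F_0\subset T_r$. Define
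$$
G(y,\tau,x)=\sigma_{\theta(\|x\|)}\big(f(y)-\tau f(x)\big)-mc_1\|x\|^{m-1}r+\rho_0\sum_{t\in F_0}\Big(\big(g_t(y)-g_t(x)_+\big)_+\Big)^2 .
$$
This function is continuous on the compact set $S_r\times[0,1]\times B_r$. It is positive when $x=0$, since $f(0)=0$ and $g_t(0)_+=0$. Hence there is $\delta\in(0,r)$ such that
$$
G>0\quad\text{on }S_r\times[0,1]\times B_\delta. \tag{3.10}
$$

*Step 3: the shifted problem.* Fix $x$ with $0<s:=\|x\|\le\delta$, and put
$$
\theta=\theta(s),\quad a=mc_1s^{m-2}x,\quad \ell=c_0s^m,\quad \beta=\ell-\langle a,x\rangle=(c_0-mc_1)s^m<0 .
$$
By (3.9), every $y\in\Omega\cap B_r$ satisfies
$$
\varphi_\theta(y)-\langle a,y\rangle-\beta-\varepsilon\|y\|^m\ge(c_1-c_0-\varepsilon)s^m>0 .
$$
Lemma 3.1 therefore provides a finite set $F$ with $F_0\subset F\subset T_r$, and $\rho\ge\rho_0$, such that the function
$$
\Pi(y,\tau)=\sigma_\theta\big(f(y)-\tau f(x)\big)+\rho\sum_{t\in F}\Big(\big(g_t(y)-\tau g_t(x)\big)_+\Big)^2-\langle a,y\rangle+\tau\ell
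$$
satisfies
$$
\Pi(y,0)>\beta+\varepsilon\|y\|^m\quad\text{for all }y\in B_r. \tag{3.11}
$$

From now on, let $(y,\tau)$ be a minimizer of $\Pi$ over $B_r\times[0,1]$. Then
$$
\Pi(y,\tau)\le\Pi(x,1)=\beta<0, \tag{3.12}
$$
so (3.11) forces $\tau>0$. If $y$ were in $S_r$, the inequalities
$$\tau g_t(x)\le g_t(x)_+,\qquad \langle a,y\rangle\le mc_1s^{m-1}r,\qquad \tau\ell\ge0$$
and (3.10) would give $\Pi(y,\tau)\ge G(y,\tau,x)>0$. This contradicts (3.12), so $\|y\|<r$.

*Step 4: the multipliers.* We have $\Pi=\Psi\circ H$, where $\Psi$ is given by (3.1) and
$$
H(y',\tau')=\Big(f(y')-\tau'f(x),\ \big(g_t(y')-\tau'g_t(x)\big)_{t\in F},\ \tau'\ell-\langle a,y'\rangle\Big).
$$
Let $\lambda=(u,v,1)$ be given by Lemma 2.1(b), so that $u\in U_\theta$ and $v\ge0$. Then
$$
\langle\lambda,H(y',\tau')\rangle=L(y',u,v)-\langle a,y'\rangle+\tau'\big(\ell-L(x,u,v)\big).
$$
The subdifferential of this function at $(y,\tau)$ is
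$$\big(\partial L(\cdot,u,v)(y)-a\big)\times\{\ell-L(x,u,v)\}.$$
Since $\|y\|<r$ and $\tau>0$, the normal cone to $B_r\times[0,1]$ at $(y,\tau)$ lies in $\{0\}\times[0,\infty)$. Consequently,
$$
a\in\partial L(\cdot,u,v)(y)\subset D(y,u,v),\qquad L(x,u,v)\ge\ell .
$$
These are (3.7) and (3.8).

Fix $\zeta_t\in\partial g_t(y)$ that realize (3.7), and apply Lemma 3.2 with $b_t=-g_t(x)$. This preserves (3.7), does not decrease $L(x,u,v)$, and yields (3.6).

*Step 5: feasible $x$.* If $x\in\Omega$, then all $b_t\ge0$, so Lemma 3.2 leaves at most $n$ constraints. Moreover, $g_t(y)-\tau g_t(x)\ge g_t(y)$. Sublinearity of $\sigma_\theta$, together with $\varphi_\theta\le\varphi$ and $\varphi(x)\ge0$, gives
$$
\sigma_\theta\big(f(y)-\tau f(x)\big)\ge\varphi_\theta(y)-\tau\varphi_\theta(x)\ge\varphi_\theta(y)-\varphi(x).
$$
Thus $\Pi(y,\tau)\ge\Pi(y,0)-\varphi(x)$. By (3.11) and (3.12), $\varepsilon\|y\|^m<\varphi(x)$. $\square$

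When (2.2) is available, for instance under the hypotheses of [13], regularity of the data improves the weights.

**Corollary 3.1** *Suppose that (2.1) and (2.2) hold. If all $f_i$ and $g_t$ have locally Lipschitz gradients, then Theorem 3.2 holds with $q=\min\{2,m\}$. If they are all convex, it holds with $q=m$, so the weights are bounded away from zero.*

*Proof* Let $h$ be one of the finitely many functions with a positive coefficient in (2.2). In either case there is $M_0\ge 0$ such that
$$h(y)-h(0)\ge\langle\xi,y\rangle-M_0\|y\|^q\quad\text{for } y\in B_R,\ \xi\in\partial_Ch(0).$$
Summing with the coefficients of (2.2) gives, for some $M_1\ge0$ and all $y\in\Omega\cap B_R$,
$$
\sum_iu_i^*f_i(y)\ge L(y,u^*,v^*)\ge-M_1\|y\|^q .
$$
As $\varphi(y)\ge0$, it follows that $u_i^*f_i(y)\ge-M_1\|y\|^q-\varphi(y)$ for every $i$. Dividing by $u_i^*>0$ proves (3.5). $\square$

The following examples, all with $\bar x=0$, show that these results are sharp.

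**Example 3.1** Let $p=1$, $f(x)=x_1+\dots+x_n$ and $g_j(x)=x_j^2$ for $1\le j\le n$. Then $\Omega=\{0\}$, so $0$ is a strict minimizer of every order. The inclusion $0\in D(y,u,v)$ reads $1+2v_jy_j=0$ for all $j$. Hence in Theorem 3.1 the point $y$ must be infeasible, and all $n$ constraints are needed.

**Example 3.2** Let $n=1$ and $p\ge2$, with no constraints. Given $c,r>0$ and $K\ge cr^{m-1}$, put
$$
f_1(x)=\dots=f_{p-1}(x)=-Kx,\qquad f_p(x)=cr^{m-1}|x| .
$$
Then (2.1) holds with $R=r$, and $K$ is a common Lipschitz constant. If $a\ge0$ satisfies (3.3) with $u\in U_\theta$, then
$$
a\le-K(1-u_p)+cr^{m-1}u_p\le cr^{m-1}-(p-1)\theta\big(K+cr^{m-1}\big).
$$
Apart from the case of equality, (3.2) therefore cannot be relaxed.

The exponent $m-1$ is optimal even for one fixed problem. For $f(x)=(-x,|x|^m)$ with $m>1$, the inclusion $0\in D(y,u,v)$ forces $u_1\le m|y|^{m-1}$. Likewise, (3.8) at $x>0$ forces $u_1\le x^{m-1}$.

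**Example 3.3** Let $m>1$, $n=2$, $p=1$ and $f(x)=x_2$. With $\psi(t)=|t|^m$, put
$$
g_t(x)=\psi(t)+\psi'(t)(x_1-t)-x_2,\qquad t\in\mathbb R .
$$
Then $\Omega=\{x:x_2\ge|x_1|^m\}$, and $0$ is a strict local minimizer of order $m$. Only $t=0$ is active. The rule (2.2) holds with $v_0^*=1$, but the corresponding Lagrangian is identically zero.

Every multiplier supported in $\{0\}$ has $L=0$ on the $x_1$-axis. Thus $T_r$ cannot be replaced by $\hat T(\bar x)$ in (3.6). Since the data are affine, $D(y,u,v)$ is a singleton $\{e\}$ and $L(x,u,v)\le\langle e,x\rangle$. So (3.8) forces $\|e\|\ge c_0\|x\|^{m-1}$, and the left side of (3.7) has the smallest possible order.

**Example 3.4** Let $m\ge3$ be an integer and $f(x)=(2x_2-x_1^2,\ |x_1|^m-x_2)$, with the constraints
$$
-x_2\le0,\qquad x_2-x_1^2\le0,\qquad x_2(x_1^2-x_2)\le0,\qquad x_1^2-1\le0 .
$$
The feasible points are $(s,0)$ and $(s,s^2)$ with $|s|\le1$. At these points $f$ equals $(-s^2,|s|^m)$ and $(s^2,|s|^m-s^2)$, respectively. Hence $0$ is a global semi-strict minimizer of order $m$.

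The cone $C(0)$ is the $x_1$-axis, $Q^1$ contains the parabolic arc, and $Q^2$ contains the segment. The cones required to be closed are finitely generated, so all hypotheses of [13, Theorem 3.1] hold. Nevertheless, (3.8) at $(s,0)$ forces $u_1\le|s|^{m-2}$. Thus $q=2$ is optimal in the first part of Corollary 3.1.

## 4 Sufficient conditions

We now give converses to Theorems 3.2 and 3.1. The first is immediate from (2.3), and it shows that Theorem 3.2 leaves no gap.

For $r>0$, let $\Lambda_r$ be the set of multipliers $(u,v)$ such that all $u_i>0$, $\operatorname{supp}v\subset T_r$, $|\operatorname{supp}v|\le n+1$, and $\operatorname{dist}(0,D(y,u,v))\le r$ for some $y\in B_r$. In the spirit of [14, 15], put
$$
\Phi_r(x)=\sup_{(u,v)\in\Lambda_r}L(x,u,v),\qquad\text{with }\sup\emptyset=-\infty .
$$

**Theorem 4.1** (Sufficient optimality conditions I) *Suppose that, for some $c_0,\delta>0$, every $x\in\Omega\cap B_\delta$ with $x\neq\bar x$ admits a multiplier satisfying (3.8). Then $\bar x$ is a strict and semi-strict local minimizer of order $m$. Hence the conclusion of Theorem 3.2 with $q=1$, for some choice of the constants, characterizes these minimizers.*

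*If $m>1$ and $r>0$ is arbitrary, then $\bar x$ is such a minimizer if and only if the left side of*
$$
\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\Phi_r(x)}{\|x-\bar x\|^m}=\liminf_{x\to\bar x,\ x\in\Omega\setminus\{\bar x\}}\frac{\varphi(x)}{\|x-\bar x\|^m} \tag{4.1}
$$
*is positive, and in that case (4.1) holds. The right side is $+\infty$ if $\bar x$ is isolated in $\Omega$.*

*Proof* By (2.3), inequality (3.8) gives (2.1) with $c=c_0$ and $R=\delta$. Proposition 2.1 and Theorem 3.2 then give the first part.

Let $c^*$ denote the right side of (4.1). By Proposition 2.1, $\bar x$ is a strict local minimizer of order $m$ exactly when $c^*>0$. By (2.3), the left side of (4.1) is at most $c^*$.

Suppose that $c^*>0$, and let $0<c_0<c_1<c<c^*$. Then (2.1) holds for some $R\le r$. Apply Theorem 3.2 with radius $R$. Since $m>1$, the left side of (3.7) tends to zero as $x\to0$, so the resulting multipliers belong to $\Lambda_r$ for small $x\neq0$. Thus the left side of (4.1) is at least $c_0$. Letting $c_0\uparrow c^*$ completes the proof. $\square$

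For the second converse, fix $d_0,\dots,d_n\in\mathbb R^n$ such that $\max_j\langle d_j,z\rangle\ge\|z\|$ for all $z$. The vertices of any simplex containing the unit ball will do. In scalar optimization, the link between growth and linear perturbations is known [21, 22]. The next theorem expresses it through multipliers of (P), with no qualification and without the strong convexity assumed in [13, Section 4].

**Theorem 4.2** (Sufficient optimality conditions II) *Let all $f_i$ be convex and all $g_t$ quasiconvex. Then $\bar x$ is a strict local minimizer of order $m$ if and only if there are $\kappa,M,r_0>0$ with the following property. For every $r=2^{-k}r_0$, $k=0,1,\dots$, and every $j\in\{0,\dots,n\}$, there are $y\in B_r$ and a multiplier $(u,v)$ such that*
$$
\kappa r^{m-1}d_j\in D(y,u,v),\qquad g_t(y)>0\ \ (t\in\operatorname{supp}v),\qquad \sum_iu_i\big(f_i(y)-f_i(\bar x)\big)\ge-Mr^m. \tag{4.2}
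$$
*The equivalence remains true if one also requires $|\operatorname{supp}v|\le n$ and $u_i\ge\kappa r^{m-1}$ for all $i$.*

*Proof* Put $d=\max_j\|d_j\|$. Suppose first that (2.1) holds. Take $r_0=R$, $M=c$, and $\kappa>0$ with
$$
p\kappa R^{m-1}\le1,\qquad \kappa d+(p-1)\kappa\big(K+cR^{m-1}\big)<c .
$$
Theorem 3.1 with $\theta=\kappa r^{m-1}$ and $a=\kappa r^{m-1}d_j$ gives (4.2) and the additional requirements.

For the converse, we first show that
$$
\langle\zeta,x-y\rangle\le0\quad\text{whenever }g_t(x)<g_t(y)\text{ and }\zeta\in\partial g_t(y). \tag{4.3}
$$
Write $\zeta$ as a limit of regular subgradients $\zeta_k$ at points $y_k\to y$. For large $k$ we have $g_t(x)<g_t(y_k)$, so quasiconvexity gives $g_t\le g_t(y_k)$ on the segment from $y_k$ to $x$. Hence $\langle\zeta_k,x-y_k\rangle\le0$, and (4.3) follows in the limit.

Put $\gamma=\kappa/(2(M+\kappa d))$, and let $x\in\Omega$ with $0<\|x\|\le r_0/\gamma$. Choose $r=2^{-k}r_0$ with $\gamma\|x\|/2<r\le\gamma\|x\|$, and choose $j$ with $\langle d_j,x\rangle\ge\|x\|$. By (4.2),
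$$
\kappa r^{m-1}d_j=\sum_iu_i\xi_i+\sum_tv_t\zeta_t,\qquad \xi_i\in\partial f_i(y),\quad\zeta_t\in\partial g_t(y).
$$
For $t\in\operatorname{supp}v$ we have $g_t(x)\le0<g_t(y)$. Convexity of the $f_i$ and (4.3) now give
$$
\begin{aligned}
\varphi(x)&\ge\sum_iu_if_i(y)+\Big\langle\sum_iu_i\xi_i,\,x-y\Big\rangle\\
&\ge-Mr^m+\kappa r^{m-1}\langle d_j,x-y\rangle\\
&\ge r^{m-1}\big(\kappa\|x\|-(M+\kappa d)r\big)\\
&\ge\frac\kappa2\Big(\frac\gamma2\Big)^{m-1}\|x\|^m .
\end{aligned}
$$
This is (2.1) on $\Omega\cap B_{r_0/\gamma}$. $\square$

## 5 Conclusions

For locally Lipschitz SIMOPs in $\mathbb R^n$, strong multipliers exist near every strict local minimizer of order $m$, with no qualification, closedness or differentiability hypothesis. The order determines the optimal lower bound on the weights, and the Lagrangians of nearby multipliers characterize the order. In the Lagrangian growth rule, the weights can be taken of order $\|x-\bar x\|^{m-1}$ in general. If the rule (2.2) of [13] holds, they can be taken of order $\|x-\bar x\|^{(m-2)_+}$ for data with locally Lipschitz gradients, and bounded away from zero for convex data. The rule (2.2) at the minimizer itself still needs additional hypotheses, as Example 3.1 shows.
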